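# Multi-energy matrix distribution and gamma spectral weights for the 1D multichannel Dirac equation with random mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirac equation on a half line with an $N\times N$ Gaussian white-noise mass, whose mean $\mu G$ and covariance are set by one positive matrix $G$. Grabsch and Texier found the stationary law of its Riccati matrix at one imaginary energy. For all $N$, $G$, $\mu$ and Dyson indices $\beta=1,2,4$, we prove a closed formula for the joint density at any finite set of non-zero energies, imaginary, complex or real. At real energies the formula concerns boundary values, taken together with their energy derivatives. We also obtain the law of the whole Riccati function, as a continued fraction with independent coefficients. Finally we prove that a weighted trace of the boundary spectral measure is a gamma random measure. The positive eigenvalues and their boundary weights therefore form an exact Poisson process, at any strength of disorder.

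---

Exact results on disordered chains go back to Dyson [1] and to Frisch and Lloyd [2]. They usually rest on the stationary law of a Riccati variable, which for the Dirac equation with a scalar random mass is given in [3]. With several channels this variable is a matrix, equivalent to the reflection matrix of the wire, and most of the theory assumes weak and isotropic disorder [4].

Grabsch and Texier [5] found a multichannel model that needs neither assumption. At energy $\varepsilon=\mathrm ik$, $k>0$, its Riccati matrix has the stationary density

$$
f_k(Z)\propto(\det Z)^{-\mu-a}\exp\Big[-\tfrac12\operatorname{tr}G^{-1}(Z+k^2Z^{-1})\Big],\qquad a=1+\tfrac\beta2(N-1), \tag{1}
$$

on positive matrices. They checked this for $\beta=1,2$ and assumed it for $\beta=4$. Related laws occur in matrix Dufresne identities and Kesten recursions [6]. For the multichannel Schrödinger equation with white noise, the stationary law was recently found at one real energy by Fyodorov and Le Doussal [7], and at one complex energy by Fyodorov [8]. Grabsch [9] extended the method to the Lyapunov spectrum.

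Each of these results concerns a single energy. Correlations in energy, and the statistics of eigenvalues and eigenfunctions, depend on several Riccati matrices driven by the same noise. We determine their joint law for the model of [5].

The energies are encoded by the roots of a monic polynomial $q(\lambda)=\sum_jq_j\lambda^j$ of degree $m$ in $\lambda=\varepsilon^2$. The Riccati matrices at these energies are encoded linearly by $m$ Hermitian matrices $c_0,\dots,c_{m-1}$. If $q\ge0$ on $[0,\infty)$ and $q(0)>0$, their joint density is

$$
f_q(c)=\frac1{\mathcal C_q}\prod_{j=0}^{m-1}(\det h_j)^{-(-1)^j\mu-a}\,
\exp\Big[-\tfrac12\operatorname{tr}G^{-1}\Big(h_{m-1}^{-1}+r_m+\sum_{j=0}^{m-1}q_jc_j\Big)\Big]. \tag{2}
$$

Here $h_j$ and $r_m$ are the rational functions of $c$ defined in (8). Equation (1) is the case $m=1$. To our knowledge, no such multi-energy density was known for this model or for its Schrödinger counterpart.

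The closest earlier result on the full energy dependence is due to Comtet and Tourigny [10]. For one channel, they expanded the Riccati variable about zero energy in a continued fraction with independent gamma coefficients. Theorem 2 is a multichannel and multipoint version. At fixed energy, continued fractions and independence properties for laws of type (1) are classical [11]. Theorem 3 has discrete relatives in the Dirichlet spectral weights of $\beta$-ensembles and their high-temperature limits [12]. Our proof borrows three known tools: the reversibility argument for Burke's theorem [13], the Schur algorithm in the form given by Richards [14], and the orthogonality of multipoint Padé denominators [15].

We first define the model and its Riccati matrix. We then state the joint distribution and the continued fraction, and deduce the law of the spectral weights. The remaining proofs are in the supplementary material.

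## The model

Matrices have entries in $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. When complex scalars are needed, quaternions are represented by complex $2\times2$ blocks. We write $\operatorname{tr}$ for the real part of the trace over $\mathbb F$, and $\{X,Y\}=XY+YX$. The determinant of a positive $N\times N$ matrix is the product of its $N$ eigenvalues.

The Hermitian matrices form a real space of dimension $Na$, with Lebesgue measure $\mathrm DX$. On positive matrices, the measure $\mathrm D_*X=(\det X)^{-a}\,\mathrm DX$ is invariant under $X\mapsto gXg^\dagger$ and under inversion [16].

Fix $G>0$ and $\mu\in\mathbb R$, and put $A=G^{-1}$. Let $(E_\alpha)$ be an orthonormal basis of the Hermitian matrices for the scalar product $\langle E,E'\rangle=\operatorname{tr}AEE'$. The Hamiltonian is

$$
\mathcal H=\mathrm i\sigma_2\otimes\mathbf 1_N\,\partial_x+\sigma_1\otimes M(x),\qquad M=B',\qquad B(x)=\mu Gx+\sum_\alpha E_\alpha w_\alpha(x),
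$$

where the $w_\alpha$ are independent two-sided Brownian motions. Thus $M$ has the formal weight $\exp[-\frac12\int\operatorname{tr}A(M-\mu G)^2]$, as in [5]. Stochastic equations are read in the Stratonovich sense.

For $\varepsilon=\mathrm ik$ and a spinor $(\varphi,\mathrm i\chi)$, the Dirac equation is

$$
\varphi'=M\varphi+k\chi,\qquad \chi'=k\varphi-M\chi. \tag{3}
$$

Let $U'=MU$, $U(0)=\mathbf 1$ and $W=U^\dagger U$. The substitution $\varphi=Uu$, $\chi=(U^\dagger)^{-1}v$ gives $u'=kW^{-1}v$ and $v'=kWu$. This is an ordinary Hamiltonian system with the continuous positive weight $\operatorname{diag}(W,W^{-1})$. It defines (3) path by path, for all $k$ at once.

## Riccati matrix and spectral measure

Two solutions $\psi_k=(\varphi_k,\chi_k)$ and $\psi_l$ of (3) obey

$$
(\varphi_k^\dagger\chi_l\pm\chi_k^\dagger\varphi_l)'=(l\pm\bar k)(\varphi_k^\dagger\varphi_l\pm\chi_k^\dagger\chi_l). \tag{4}
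$$

The boundary form of two square-integrable spinors is integrable, so its limit at $-\infty$ can only be zero. The system is therefore in the limit point case.

We use the following facts of Weyl–Titchmarsh theory [17]. For $\operatorname{Re}k>0$, the solutions that are square integrable at $-\infty$ span half of the solution space. Gather a basis of them into square matrices $\varphi_k,\chi_k$, which are invertible by (4). The Weyl matrix $Y(k)=\chi_k\varphi_k^{-1}$ is holomorphic in $k$ and has positive Hermitian part. It is the limit of the Weyl matrices of finite wires, with any self-adjoint condition at the far end. Its Herglotz representation has no linear term, and the measure in it is the spectral measure of the half-line operator.

The Riccati matrix of [5] is $Z(x;s)=kY(k)$, with $s=k^2=-\varepsilon^2$. It solves

$$
Z'=s-Z^2-\{M,Z\}. \tag{5}
$$

We write $Z(s)=Z(0;s)$. The reflection matrix of the wire $(-\infty,0]$ is $\mathcal S=(\varepsilon-\mathrm iZ)(\varepsilon+\mathrm iZ)^{-1}$.

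The minus sign in (4) gives $Y(\bar k)=Y(k)^\dagger$, so the spectral measure is even in $\varepsilon$. If $\rho$ is its image under $\lambda=\varepsilon^2$, then

$$
Z(s)=s\int_{[0,\infty)}\frac{\rho(\mathrm d\lambda)}{\lambda+s},\qquad s\in\mathbb C\setminus(-\infty,0]. \tag{6}
$$

The measure $\rho$ has non-negative $\mathbb F$-Hermitian values and belongs to the boundary condition $\varphi(0)=0$. Its atom at $\lambda$ is $\sum\chi(0)\chi(0)^\dagger$, summed over an orthonormal basis of eigenspinors with $\varepsilon^2=\lambda$.

We shall need two consequences of (4).

**(P)** *For distinct $k_1,\dots,k_m>0$ and every $x$, the block matrix $\Pi_{ij}=(Y(k_i)+Y(k_j))/(k_i+k_j)$ is positive definite.*

Indeed, with the normalisation $\varphi(x)=\mathbf 1$ it is the Gram matrix $\int_{-\infty}^x\psi_{k_i}^\dagger\psi_{k_j}$. Solutions at distinct energies are linearly independent.

**(U)** *For $s=k^2>0$, a positive solution $\hat Z$ of (5) on a half line $(-\infty,x]$ equals $Z(\cdot\,;s)$.*

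To see this, solve $\varphi'=(M+\hat Z)\varphi$ and put $\chi=\hat Z\varphi/k$. This is a solution of (3) with $\varphi^\dagger\chi>0$. Hence $k\int_y^x\psi^\dagger\psi\le(\varphi^\dagger\chi)(x)$ for all $y<x$, and $\psi$ is square integrable.

## Joint distribution at several energies

Let $q$ be a real monic polynomial of degree $m\ge1$. We call it *admissible* if $q\ge0$ on $[0,\infty)$ and $q_0=q(0)>0$. It then factors uniquely as $q(\lambda)=\prod_{j=1}^m(\lambda+k_j^2)$, where $\operatorname{Re}k_j\ge0$ and the list $(k_j)$ is closed under conjugation. Define

$$
c_j=\int\frac{\lambda^j}{q(\lambda)}\,\rho(\mathrm d\lambda),\qquad 0\le j<m,
$$

and let $\ell$ be the linear map with $\ell(\lambda^j)=c_j$. By (6),

$$
\partial_s^n\,\frac{Z(s)}{s}\Big|_{s=k_j^2}=(-1)^nn!\;\ell\Big(\frac{q(\lambda)}{(\lambda+k_j^2)^{n+1}}\Big) \tag{7}
$$

for every $n$ below the multiplicity of the root $-k_j^2$. By partial fractions this linear relation is invertible. So $c$ carries exactly the values of $Z$ at the energies $\mathrm ik_j$, with derivatives at multiple roots.

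A real energy $\varepsilon$ corresponds to a root $\varepsilon^2>0$ of even multiplicity. There the left side of (7) means the limit $s\to-\varepsilon^2\pm\mathrm i0$. It exists by dominated convergence as soon as $c_0$ is finite.

Put $c_p=0$ for non-integer $p$. Introduce the block Hankel matrix $H_n=(c_{(i+j)/2})_{0\le i,j<n}$ and the block column $b_n=(c_{(i+n)/2})_{0\le i<n}$. On the set $\{H_m>0\}$ define

$$
r_n=b_n^\dagger H_n^{-1}b_n\quad(n\le m),\qquad h_n=c_n-r_n\quad(n<m). \tag{8}
$$

For example $r_0=r_1=0$, $r_2=c_1c_0^{-1}c_1$ and $r_3=c_2c_1^{-1}c_2$. The $h_n$ are the pivots of $H_m$. Since $r_n$ depends only on $c_0,\dots,c_{n-1}$, the map $c\mapsto h$ has Jacobian one.

The normalisation involves the Macdonald function of matrix argument,

$$
\mathcal K(k)=\int_{Y>0}(\det Y)^{-\mu}\,\mathrm e^{-\frac k2\operatorname{tr}A(Y+Y^{-1})}\,\mathrm D_*Y,\qquad \operatorname{Re}k>0.
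$$

It extends holomorphically to $|\arg k|<3\pi/4$ (Section C).

**Theorem 1.** *Let $N\ge1$, $\beta\in\{1,2,4\}$, $G>0$ and $\mu\in\mathbb R$. For every admissible $q$, the matrices $c_0,\dots,c_{m-1}$ are almost surely finite. Their joint law has the density (2) with respect to $\prod_j\mathrm Dc_j$ on $\{H_m>0\}$, and*

$$
\mathcal C_q=q_0^{N\mu/2}\prod_{j=1}^m\mathcal K(k_j). \tag{9}
$$

For $q=\lambda+k^2$ we have $c_0=Z/k^2$ and recover (1), now also for $\beta=4$.

For one real energy take $q=(\lambda-\varepsilon^2)^2$. Then $c_1=\tau:=\partial_sZ$, which together with $Z$ determines the Wigner–Smith matrix, and $\varepsilon^4c_0=Z+\varepsilon^2\tau$. The pair $(Z,\tau)$ has density proportional to

$$
\frac{(\det\tau)^{\mu-a}}{\det(Z+\varepsilon^2\tau)^{\mu+a}}\,
\exp\Big[-\tfrac12\operatorname{tr}G^{-1}\big(\tau^{-1}+Z(Z+\varepsilon^2\tau)^{-1}Z\big)\Big]
$$

on $\{\tau>0,\ Z+\varepsilon^2\tau>0\}$. For $N=1$, (9) is then Nicholson's integral for $J_\mu^2+Y_\mu^2$. A similar factorisation appears in [8] for the Schrödinger equation at one complex energy.

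The choice $q=\prod_i(\lambda-\varepsilon_i^2)^2$ gives the joint law of the reflection and time-delay matrices at any number of non-zero real energies.

## Continued fraction and a random hopping chain

The product in (9) reflects an independence property. Given $k_1,k_2,\ldots>0$, not necessarily distinct, put $Z^{(0)}=Z$ and define $X_j$ and $Z^{(j)}$ by

$$
X_j=Z^{(j-1)}(k_j^2),\qquad Z^{(j-1)}(s)=X_j+(s-k_j^2)\big[k_j^2X_j^{-1}+Z^{(j)}(s)\big]^{-1}. \tag{10}
$$

**Theorem 2.** *Let $N,\beta,G,\mu$ be as in Theorem 1.*

*(i) Almost surely, (10) defines holomorphic functions $Z^{(j)}$ on $\mathbb C\setminus(-\infty,0]$. For each $n$, the matrices $X_1,\dots,X_n$ and the function $Z^{(n)}$ are independent. The matrix $X_j$ has density $f_{k_j}$, and $Z^{(n)}$ has the law of $Z$.*

*(ii) Take all $k_j=k$, so that the $X_j$ are i.i.d., and put $R_j=k^2X_j^{-1}+X_{j+1}$. Let $J$ be the semi-infinite block Jacobi matrix with zero diagonal and $J_{j,j+1}=R_j^{-1/2}R_{j+1}^{-1/2}$. Then $\|J\|\le1/k$ and, almost surely, for all $s\notin(-\infty,0]$,*

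$$
Z(s)=X_1+(s-k^2)\,R_1^{-1/2}\Big[\big(1+(s-k^2)J^2\big)^{-1}\Big]_{11}R_1^{-1/2}.
$$

Independent samples of (1) thus generate the whole function $Z$, and with it the whole measure $\rho$.

## Spectral weights and topological transitions

The exponent in (2) is affine in $q$. This identifies the law of the scalar measure $\xi=\frac12\operatorname{tr}G^{-1}\rho$. Put

$$
\nu_i=\tfrac\beta2(N+1-2i)-\mu,\qquad 1\le i\le N.
$$

**Theorem 3.** *Let $N,\beta,G,\mu$ be as in Theorem 1. The masses $\xi(I)$ of disjoint bounded Borel sets are independent. Each is gamma distributed with scale $1$ and shape $\mathfrak n(I)$, where*

$$
\mathfrak n(\mathrm d\lambda)=\sum_{i=1}^N\max(\nu_i,0)\;\delta_0(\mathrm d\lambda)+\frac1\pi\,\partial_\lambda\arg\mathcal K(-\mathrm i\sqrt\lambda)\,\mathrm d\lambda. \tag{11}
$$

*In particular, $\mathcal H$ on $(-\infty,0]$ with $\varphi(0)=0$ almost surely has pure point spectrum. If $\varepsilon_n$ are its distinct positive eigenvalues and $w_n=\xi(\{\varepsilon_n^2\})$, the points $(\varepsilon_n^2,w_n)$ form a Poisson process on $(0,\infty)^2$ with intensity $\mathfrak n(\mathrm d\lambda)\,w^{-1}\mathrm e^{-w}\mathrm dw$.*

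*Proof.* Define $\mathfrak n=\mathbb E\xi$ and $z(s)=s^{N\mu/2}\mathcal K(\sqrt s)$. Theorem 1 for $q=\lambda+s$ gives

$$
\int\frac{\mathfrak n(\mathrm d\lambda)}{\lambda+s}=\tfrac12\mathbb E\operatorname{tr}Ac_0=-\partial_s\ln z(s),\qquad s>0. \tag{12}
$$

Integrating and continuing analytically,

$$
z(s)=z(1)\exp\Big[-\int\ln\frac{\lambda+s}{\lambda+1}\,\mathfrak n(\mathrm d\lambda)\Big],\qquad s\notin(-\infty,0].
$$

Let $q=(1+\lambda)^m$ and $F=p/q$, where $\deg p<m$ and $p\ge0$ on $[0,\infty)$. By (2) and (9),

$$
\mathbb E\,\mathrm e^{-\int F\mathrm d\xi}=\frac{\mathcal C_{q+p}}{\mathcal C_q}=\exp\Big[-\int\ln(1+F)\,\mathrm d\mathfrak n\Big]. \tag{13}
$$

Now let $F\ge0$ be continuous with compact support in $[0,\infty)$. Write $F=u\,\phi(u)$ with $u=1/(1+\lambda)$, so that $\phi$ is continuous on $[0,1]$. Replacing $\phi$ by its Bernstein polynomials gives functions of the form $p/q$ just treated. They converge to $F$ and are bounded by a multiple of $u$. By (12) and dominated convergence, the outer members of (13) agree for $F$.

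This is the Laplace functional of the gamma random measure with shape $\mathfrak n$. That measure is purely atomic, and where $\mathfrak n$ has no atoms it has the stated Poisson representation [18].

It remains to compute $\mathfrak n$. Formula (9) for $q=(\lambda-\varepsilon^2)^2$ shows that $\mathcal K(\pm\mathrm i\varepsilon)\ne0$. So the right side of (12) has continuous boundary values on the negative axis, and Stieltjes inversion gives (11) on $(0,\infty)$. Multiplying (12) by $s$ gives

$$
\mathfrak n(\{0\})=-\tfrac12\Big(N\mu+\lim_{k\downarrow0}k\,\partial_k\ln\mathcal K\Big).
$$

By l'Hôpital's rule and Lemma 3 in Section C, the limit equals $-\sum_i|\nu_i|$. Since $\sum_i\nu_i=-N\mu$, (11) follows. ∎

The total weight of the zero modes is therefore a gamma variable. It is independent of the positive eigenvalues and their weights $w_n$, and its law does not depend on $G$. Its shape is piecewise linear in $\mu$, with kinks at the $N$ transition points found in [5].

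For $N=1$ and $G=g$, the density in (11) is $1/[\pi^2\lambda\,(J_\mu^2+Y_\mu^2)(\sqrt\lambda/g)]$. Equation (6) then realises the known representation of the scalar law (1) as a generalised gamma convolution [19].

## Conclusion

The law (1) is the first member of the family (2), which covers every finite set of non-zero energies in the three chiral classes. The same structure gives an exact lattice representation of the Riccati function and the law of the spectral weights.

Three restrictions should be kept in mind. As in [5], one matrix $G$ controls both the mean and the covariance of the mass. At real energy we treat the semi-infinite wire, so absorption is removed after the length is sent to infinity. Finally, Theorem 3 concerns $\operatorname{tr}G^{-1}\rho$, and we make no claim that the directions of the vectors $\chi(0)$ are independent.

---

# Supplementary material

**Abstract.** Section A establishes a deterministic change of variables. Section B proves Theorem 2. Section C treats the function $\mathcal K$, and Section D proves Theorem 1.

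## A. From the continued fraction to the moments

Fix distinct $k_1,\dots,k_m>0$ and let $q=\prod_j(\lambda+k_j^2)$. For arbitrary Hermitian $c_0,\dots,c_{m-1}$ put

$$
Y_j=k_j\,\ell\Big(\frac q{\lambda+k_j^2}\Big),\qquad \Pi_{ij}=\frac{Y_i+Y_j}{k_i+k_j}.
$$

We write $\sigma=\sigma_1\otimes\mathbf 1_N$.

**Lemma 1.** *Run the recursion (10) on the values $Z(k_j^2)=k_jY_j$. The resulting map $c\mapsto(X_1,\dots,X_m)$ is a diffeomorphism from $\{H_m>0\}$ onto the $m$-tuples of positive matrices, and*

$$
\prod_j\mathrm D_*h_j=\prod_j\mathrm D_*X_j, \tag{14}
$$

$$
h_{m-1}^{-1}+r_m+\sum_{j<m}q_jc_j=\sum_j(X_j+k_j^2X_j^{-1}), \tag{15}
$$

$$
\prod_j(\det h_j)^{(-1)^j}=q_0^{-N}\prod_j\det X_j. \tag{16}
$$

### A.1. Pick and Hankel matrices

For distinct numbers $x_j$, the coefficient matrix of the polynomials $\prod_{l\ne j}(y+x_l)$ has determinant $\pm\prod_{i<j}(x_i-x_j)$. Hence $c\mapsto Y$ is a linear bijection, and

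$$
\prod_j\mathrm DY_j=\Big(\prod_jk_j\prod_{i<j}|k_i^2-k_j^2|\Big)^{Na}\prod_j\mathrm Dc_j.
$$

For real $\varepsilon$, let $p_j(\varepsilon)$ be the sum of the real and imaginary parts of $\prod_{l\neq j}(k_l+\mathrm i\varepsilon)$. With $\lambda=\varepsilon^2$, the even part of $p_ip_j$ is

$$
q(\lambda)\operatorname{Re}\frac1{(k_i-\mathrm i\varepsilon)(k_j+\mathrm i\varepsilon)}=\frac{q(\lambda)}{k_i+k_j}\Big(\frac{k_i}{\lambda+k_i^2}+\frac{k_j}{\lambda+k_j^2}\Big).
$$

Applying $\ell$ gives $\Pi=(V\otimes\mathbf 1)^\dagger H_m(V\otimes\mathbf 1)$. Here $V$ is the real coefficient matrix of the $p_j$, and $|\det V|=\prod_{i<j}|k_i-k_j|$. Thus $\Pi>0$ if and only if $H_m>0$. Since $\det H_m=\prod_j\det h_j$,

$$
(\det\Pi)^{-a}\prod_j\mathrm DY_j=\Big(\prod_jk_j\prod_{i<j}\frac{k_i+k_j}{|k_i-k_j|}\Big)^{Na}\prod_j\mathrm D_*h_j. \tag{17}
$$

### A.2. One step of the recursion

The first step of (10) reads

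$$
X_1=k_1Y_1,\qquad k_jY_j=X_1+(k_j^2-k_1^2)D_j^{-1},\qquad D_j=k_1^2X_1^{-1}+k_j\tilde Y_j\quad(j\ge2), \tag{18}
$$

where $k_j\tilde Y_j=Z^{(1)}(k_j^2)$. Let $\tilde\Pi$ be the Pick matrix of $\tilde Y_2,\dots,\tilde Y_m$.

Suppose $\Pi>0$, and let $S$ be the Schur complement of $\Pi_{11}=X_1/k_1^2$. Put $y_j=\binom{Y_j}{\mathbf 1}$, so that $y_i^\dagger\sigma y_j=(k_i+k_j)\Pi_{ij}$. For $j\ge2$ define

$$
e_j=y_j-y_1\Pi_{11}^{-1}\Pi_{1j}=\frac1{k_1+k_j}\begin{pmatrix}k_jY_j-X_1\\ k_j-k_1^2X_1^{-1}Y_j\end{pmatrix}.
$$

Expanding the first expression gives $e_i^\dagger\sigma e_j=(k_i+k_j)S_{ij}$.

Since $S_{jj}>0$, the upper block of $e_j$ has no kernel. So (18) determines Hermitian matrices $D_j$ and $\tilde Y_j$, and $e_j=(k_j-k_1)\binom{\mathbf 1}{\tilde Y_j}D_j^{-1}$. Therefore

$$
S_{ij}=(k_i-k_1)(k_j-k_1)\,D_i^{-1}\tilde\Pi_{ij}D_j^{-1}, \tag{19}
$$

and $\tilde\Pi>0$.

Conversely, $X_1>0$ and $\tilde\Pi>0$ imply $D_j>0$. Then (18) defines the $Y_j$, and (19) gives $\Pi>0$. Induction on $m$ proves the diffeomorphism statement.

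By (18), $\mathrm DY_1=k_1^{-Na}\mathrm DX_1$. At fixed $X_1$,

$$
\mathrm DY_j=|k_j^2-k_1^2|^{Na}(\det D_j)^{-2a}\,\mathrm D\tilde Y_j.
$$

Combining these with (19), the factors $\det D_j$ cancel:

$$
(\det\Pi)^{-a}\prod_{j\ge1}\mathrm DY_j=\Big(k_1\prod_{j\ge2}\frac{k_j+k_1}{|k_j-k_1|}\Big)^{Na}\,\mathrm D_*X_1\;(\det\tilde\Pi)^{-a}\prod_{j\ge2}\mathrm D\tilde Y_j.
$$

Iterating and comparing with (17) proves (14).

### A.3. Orthogonal polynomials

Introduce

$$
T_j(k)=\begin{pmatrix}X_j&k\\k&k_j^2X_j^{-1}\end{pmatrix},\qquad T_1(k)\cdots T_m(k)\,\sigma^m=\begin{pmatrix}v_1&v_0\\u_1&u_0\end{pmatrix}.
$$

Expanding the product in powers of $k$ shows that $v_1$ and $u_0$ are monic of degree $m$. It also gives

$$
v_0=Pk^{m-1}+\cdots,\qquad u_1=Qk^{m-1}+\cdots,\qquad P+Q=\sum_j(X_j+k_j^2X_j^{-1}).
$$

Equation (18) says that $T_1(k_j)\binom{\tilde Y_j}{\mathbf 1}=y_jD_j$, and likewise at the later steps. The range of $T_j(k_j)$ is that of $\binom{X_j/k_j}{\mathbf 1}$. So at $k=k_j$ the range of the product lies in that of $y_j$.

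Changing the sign of $k$ conjugates each $T_j$ by $\sigma_3\otimes\mathbf 1$. With the notation $Y(\pm k_j)=\pm Y_j$, we conclude that $v_0=Yu_0$ and $v_1=Yu_1$ at all $2m$ roots of $\omega(k)=\prod_j(k^2-k_j^2)$.

For a matrix polynomial $u$ define

$$
\mathcal L(u)=\sum_{\omega(\kappa)=0}\frac{Y(\kappa)u(\kappa)}{\omega'(\kappa)}.
$$

If $\deg p<2m$, the sum $\sum p(\kappa)/\omega'(\kappa)$ is the coefficient of $k^{2m-1}$ in $p$. Hence

$$
\mathcal L(k^iu_1)=\delta_{i,m-1}\mathbf 1\quad(i\le m-1),\qquad \mathcal L(k^iu_0)=\delta_{i,m}P\quad(i\le m). \tag{20}
$$

The odd moments of $\mathcal L$ vanish. Lagrange interpolation gives $\mathcal L(k^{2j})=(-1)^{m-1+j}c_j$ for $j<m$. Since $\mathcal L(\omega)=0$, the same holds for $j=m$ if we set $c_m=-\sum_{j<m}q_jc_j$.

For $i\equiv j \pmod 2$ we have $(i+j)/2=\lceil i/2\rceil+\lfloor j/2\rfloor$. So the Hankel matrix of $\mathcal L$ differs from $H_{m+1}$ only by signs of rows and columns. Its pivots are

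$$
\hat h_j=(-1)^{m-1+j}h_j\quad(j<m),\qquad \hat h_m=r_m+\sum_{j<m}q_jc_j.
$$

For $j\le m$ there is thus a unique monic polynomial $\pi_j$ of degree $j$ with $\mathcal L(k^i\pi_j)=0$ for $i<j$. It has the parity of $j$, and $\mathcal L(k^j\pi_j)=\hat h_j$. By uniqueness,

$$
\pi_{j+1}=k\pi_j+\pi_{j-1}h_{j-1}^{-1}h_j\qquad(1\le j<m).
$$

Equation (20) identifies $u_0=\pi_m$ and $u_1=\pi_{m-1}Q$. It then gives $P=\hat h_m$ and $Q=h_{m-1}^{-1}$, which proves (15).

Finally evaluate at $k=0$, using $u_0$ for even $m$ and $u_1$ for odd $m$. In both cases

$$
q_0\,X_1^{-1}\cdots X_m^{-1}=h_0^{-1}h_1h_2^{-1}\cdots h_{m-1}^{(-1)^m}.
$$

Applying the multiplicative function $g\mapsto\det(g^\dagger g)^{1/2}$ proves (16). ∎

## B. The matrix process and its Darboux transform

### B.1. Reversibility

Fix $k>0$ and consider (5) with $s=k^2$. A solution started from a positive matrix stays positive and never explodes, because $\varphi^\dagger\chi$ remains Hermitian and increases along (3).

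For Hermitian $E$, let $\nabla_E$ be the vector field $Z\mapsto\{Z,E\}$. Its flow $Z\mapsto\mathrm e^{tE}Z\mathrm e^{tE}$ preserves $\mathrm D_*Z$. The function

$$
\Phi(Z)=\tfrac12\operatorname{tr}A(Z+k^2Z^{-1})+\mu\ln\det Z
$$

satisfies $\nabla_E\Phi=\langle E,\,Z-k^2Z^{-1}+2\mu G\rangle$. The drift in (5) is

$$
k^2-Z^2-\mu\{Z,G\}=-\tfrac12\{Z,\,Z-k^2Z^{-1}+2\mu G\}.
$$

The generator is therefore $\frac12\mathrm e^{\Phi}\sum_\alpha\nabla_{E_\alpha}\mathrm e^{-\Phi}\nabla_{E_\alpha}$.

This operator is elliptic, since $\Sigma_Z:E\mapsto\{Z,E\}$ is invertible for $Z>0$. It is the Laplacian of a weighted manifold with measure $\mathrm e^{-\Phi}\mathrm D_*Z$. The minimal heat kernel of a weighted manifold is symmetric [20], and in the absence of explosion it is the transition kernel. So $f_k$ is a reversible law, for $\beta=1,2,4$.

By (U), the two-sided stationary solution with this law is $X(x)=Z(x;k^2)$.

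### B.2. The transformed mass

**Lemma 2.** *The process*

$$
B_1(x)=-B(x)-\int_0^x(X-k^2X^{-1})\,\mathrm dy
$$

*has the law of $B$, and its restriction to $x\le0$ is independent of $X(0)$. Almost surely, the Riccati function $Z_1$ of the mass $M_1=B_1'$ satisfies*

$$
\big(Z(s)-X(0)\big)\big(k^2X(0)^{-1}+Z_1(s)\big)=s-k^2\qquad\text{for all }s\notin(-\infty,0]. \tag{21}
$$

*Proof.* Put $I(x)=\int_0^x\Sigma_X^{-1}\circ\mathrm dX$ and $L(x)=\frac12\int_0^x(X-k^2X^{-1})\,\mathrm dy$. Solving (5) for the noise gives $B=-I-L$. Hence $B_1=I-L$.

Let $\check I,\check L,\check B$ be the same functionals of the reversed path $\check X(x)=X(-x)$. A Stratonovich integral is the limit in probability of trapezoidal sums, so $\check I(x)=I(-x)$. Also $\check L(x)=-L(-x)$. It follows that

$$
B_1(x)=-\check B(-x).
$$

By reversibility, $(\check X,\check B)$ has the law of $(X,B)$. Now $x\mapsto-B(-x)$ has the law of $B$, and the restriction of $B$ to $x\ge0$ is independent of $X(0)$. This proves the first assertion.

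Fix $s>0$ with $s\neq k^2$. Apply (P) and Section A.2 with two nodes. They show that, for every $x$, the matrix $D=(s-k^2)(Z(x;s)-X)^{-1}$ is well defined and $\hat Z=D-k^2X^{-1}$ is positive. From (5),

$$
D'=s-k^2-D^2+\{M+X,D\},\qquad (k^2X^{-1})'=k^2-k^4X^{-2}+\{M,k^2X^{-1}\}.
$$

Subtracting, and using $M_1=-M-X+k^2X^{-1}$, we get

$$
\hat Z'=s-\hat Z^2-\{M_1,\hat Z\}.
$$

This computation is made in the filtration of the increments of $B$, where $B_1$ is a semimartingale. The fundamental solution $U$ driven by $B_1$ is the same in this filtration as in that of $B_1$, because stochastic integrals are limits of Riemann sums. So (U) applies to the mass $M_1$ and gives $\hat Z(0)=Z_1(s)$.

This proves (21) for all positive rational $s\ne k^2$. Analyticity gives it for all $s$. ∎

Apply Lemma 2 successively with $k=k_1,k_2,\dots$, producing $B_1,B_2,\dots$ from $B_0=B$. By (21), $Z^{(j)}$ is the Riccati function of $B_j$. At step $j$, the matrix $X_j$ and the path $B_j|_{x\le0}$ are independent, and both are functions of $B_{j-1}|_{x\le0}$. Theorem 2(i) follows by induction.

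### B.3. The hopping chain

For a finitely supported sequence $\psi$ put $v_j=R_j^{-1/2}\psi_j$. Then

$$
2k\,|v_j^\dagger v_{j+1}|\le v_j^\dagger X_{j+1}v_j+k^2\,v_{j+1}^\dagger X_{j+1}^{-1}v_{j+1}.
$$

Summing over $j$ gives $k|\psi^\dagger J\psi|\le\|\psi\|^2$. Hence $\|J\|\le1/k$.

Let $t=s-k^2$ and $g_j=(k^2X_j^{-1}+Z^{(j)}(s))^{-1}$. By (10),

$$
Z=X_1+tg_1,\qquad g_j=(R_j+tg_{j+1})^{-1}.
$$

Let $J_j$ be the restriction of $J$ to the sites $\ge j$. The Schur complement formula gives

$$
\gamma_j:=[(1-yJ_j)^{-1}]_{jj}=(1-y^2J_{j,j+1}\gamma_{j+1}J_{j+1,j})^{-1}.
$$

Odd powers of $J_j$ have zero diagonal blocks, so $\gamma_j=[(1+tJ_j^2)^{-1}]_{jj}$ with $t=-y^2$. Thus $R_j^{-1/2}\gamma_jR_j^{-1/2}$ obeys the same recursion as $g_j$.

That recursion determines all Taylor coefficients at $t=0$. Both sides of the formula in Theorem 2(ii) are holomorphic for $s\notin(-\infty,0]$, so they coincide. ∎

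## C. The function $\mathcal K$

**Lemma 3.** *The function $\mathcal K$ extends holomorphically to $|\arg k|<3\pi/4$. Moreover $\mathcal K(k)=k^{-\sum_i|\nu_i|+o(1)}$ as $k\downarrow0$.*

*Proof.* Write $Y=O\operatorname{diag}(\mathrm e^{t_i})O^\dagger$ with $O$ unitary over $\mathbb F$. Up to a constant, $\mathcal K(k)$ is the Haar average over $O$ of

$$
\int_{t_1>\dots>t_N}\prod_{i<j}\Big(2\sinh\frac{t_i-t_j}2\Big)^{\beta}\prod_i\mathrm e^{-\mu t_i-k\alpha_i\cosh t_i}\,\mathrm dt_i. \tag{22}
$$

Here the numbers $\alpha_i=(O^\dagger AO)_{ii}$ stay in a compact subset of $(0,\infty)$.

As $\beta$ is an integer, (22) is a finite sum of iterated integrals of entire functions $\mathrm e^{\gamma t-k\alpha\cosh t}$. For $k>0$ these functions decay doubly exponentially in the strip $|\operatorname{Im}t|\le\pi/4$. The successive primitives from $-\infty$ are holomorphic and bounded there. So each iterated integral may be taken along the path $t=u-\frac{\mathrm i\pi}4\tanh u$, $u\in\mathbb R$.

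On this path $\arg\cosh t\to-\pi/4$ at both ends. The new integrals converge locally uniformly for $-\pi/4<\arg k<3\pi/4$, and uniformly in $O$. Complex conjugation completes the extension.

For the asymptotics, the integrand of (22) is at most $\prod_i\mathrm e^{\nu_it_i-k\alpha_i\cosh t_i}$. Its integral over $\mathbb R^N$ is $\prod_i2K_{\nu_i}(k\alpha_i)$, which gives the upper bound.

For the lower bound, restrict (22) to the box $t_i\in\pm\ln(1/k)-2i+[0,1]$, with the plus sign exactly when $\nu_i>0$. On this box the gaps $t_i-t_{i+1}$ are at least $1$ and $k\cosh t_i$ is bounded. The integrand is therefore at least a constant times $k^{-\sum_i|\nu_i|}$. ∎

## D. Proof of Theorem 1

Let $\Lambda_{q,A}$ be the measure on $\{H_m>0\}$ whose density is (2) without the factor $1/\mathcal C_q$.

### D.1. Imaginary energies

Suppose that the $k_j$ are positive and distinct. By Theorem 2(i), the $X_j$ are independent, with laws

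$$
\frac{k_j^{N\mu}}{\mathcal K(k_j)}\,(\det X)^{-\mu}\,\mathrm e^{-\frac12\operatorname{tr}A(X+k_j^2X^{-1})}\,\mathrm D_*X.
$$

Lemma 1 turns the product of these laws into (2), with the constant (9).

### D.2. Complex energies

Let $\mathcal Q\subset\mathbb R^m$ be the set of monic polynomials of degree $m$ that are strictly positive on $[0,\infty)$. It is open and convex. The polynomials of D.1 form a non-empty open subset of it.

We first show that $\Lambda_{q,A}$ is finite for $q\in\mathcal Q$. Extend $\ell$ to degree $m$ by $\ell(\lambda^m)=r_m$. The corresponding Hankel matrix of size $m+1$ has last pivot zero, so it is non-negative.

Suppose $\deg p\le m$ and $p\ge0$ on $[0,\infty)$. Then $p(\varepsilon^2)$ is a sum of squares of real polynomials in $\varepsilon$ of degree at most $m$. Hence $\ell(p)\ge0$.

Choose $q^0$ as in D.1, and $\theta\in(0,1]$ with $q\ge\theta q^0$ on $[0,\infty)$. Then

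$$
h_{m-1}^{-1}+\ell(q)\ge\theta\big(h_{m-1}^{-1}+\ell(q^0)\big).
$$

So $\Lambda_{q,A}\le\Lambda_{q^0,\theta A}$, which is finite by D.1.

Now fix matrices $\Theta_0,\dots,\Theta_{m-1}\ge0$ and consider the identity

$$
\mathcal C_q\;\mathbb E\,\mathrm e^{-\sum_j\operatorname{tr}\Theta_jc_j}=\int\mathrm e^{-\sum_j\operatorname{tr}\Theta_jc_j}\,\mathrm d\Lambda_{q,A}, \tag{23}
$$

with $\mathcal C_q$ defined by (9). All three terms are real analytic in $q\in\mathcal Q$:

- The integral is a Laplace transform in $(q_0,\dots,q_{m-1})$, finite on the open set $\mathcal Q$.
- The constant $\mathcal C_q$ is a symmetric holomorphic function of the $k_j^2\in\mathbb C\setminus(-\infty,0]$. It is therefore analytic in the coefficients of $q$.
- The expectation is $\mathbb E\exp(-\int\mathrm d\zeta/q)$, with the positive measure $\mathrm d\zeta=\sum_j\lambda^j\operatorname{tr}\Theta_j\,\mathrm d\rho$. A complex monic $\tilde q$ near $q$ satisfies $|\tilde q/q-1|<1/2$ on $[0,\infty)$. The random variable is then holomorphic in $\tilde q$ and bounded by $1$.

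By D.1, (23) holds on an open subset of $\mathcal Q$, so it holds on all of $\mathcal Q$. Taking $\Theta=0$ shows that $\mathcal C_q$ is the mass of $\Lambda_{q,A}$. Uniqueness of Laplace transforms then gives (2).

### D.3. Real energies

Let $q$ be admissible. For $\eta>0$ we have $q+\eta\in\mathcal Q$, and

$$
\Lambda_{q+\eta,A}=\mathrm e^{-\frac\eta2\operatorname{tr}Ac_0}\,\Lambda_{q,A}.
$$

As $\eta\downarrow0$, the list $(k_j)$ of $q+\eta$ converges to that of $q$. Indeed, every limit list factors $q$, lies in the closed right half plane and is closed under conjugation. None of its entries is zero, since $q_0>0$.

Lemma 3 gives $\mathcal C_{q+\eta}\to\mathcal C_q$. By monotone convergence, $\mathcal C_q$ is the mass of $\Lambda_{q,A}$, which is thus finite and positive. It follows that $f_{q+\eta}\to f_q$ in $L^1$.

On the other hand, the matrices $\int\lambda^j(q+\eta)^{-1}\mathrm d\rho$ increase to $c_j$ for every realisation. Their joint laws converge to the probability density $f_q$. Hence the $c_j$ are almost surely finite and have the joint density $f_q$. ∎
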